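# Online Parameter-Free Fine Tuning for Concurrent Heterogeneous Tasks: The Exact Price of Laziness

Claude

*Autonomous unpublished manuscript*

## Abstract

In online fine tuning, a meta-learner gives each task a starting point computed from its side information. We study tasks that overlap arbitrarily in time and are *lazy*: each contacts the meta-learner only when it opens and when it closes. We determine the minimax regret for every schedule and every sequence of side information. For $T$ tasks of $n$ datapoints it is

$$\sqrt{n\,(B^2\Theta+\sigma^2T^2)},$$

where $B$ bounds the conditioning function, $\sigma$ bounds the deviation of the tasks from it, and $\Theta$ is the value of an explicit convex program. The formula is exact in high dimension and holds up to a universal constant in every dimension. Fine tuning attains it, so uploading whole datasets cannot help. We then give a parameter-free method that knows nothing about future tasks or about the duration of current ones, and matches the formula on every schedule up to logarithmic factors. As a special case we obtain the minimax regret of Euclidean online learning for every sequence of feedback delays. It can be polynomially smaller than the usual delay bounds.

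# Chapter 1. Introduction

## 1.1 Motivation

A recommender system meets each customer in a session. It chooses an initial model from what it knows about the customer, and adapts the model as the session proceeds. Xia [21] formalises this as parameter-free fine tuning with a conditioning function, and gives two variants. The "aggressive" variant shares every datapoint immediately and pays order $\sqrt{nT}$ for learning the conditioning function. The "lazy" variant shares only at the end of a task and pays order $n\sqrt T$.

The lazy variant is the natural one when sessions run on separate devices. Such sessions do not wait for one another, which leads to two distinctions.

**Sequential Tasks vs Concurrent Tasks.** A sequential task benefits from all earlier tasks. Two overlapping lazy tasks learn nothing from each other. The harm should depend both on the pattern of overlaps and on how similar the overlapping tasks are.

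**Known Schedule vs Unknown Schedule.** An ideal planner knows all opening and closing times. A real system does not know who will arrive next, or how long the present customer will stay.

We ask how much laziness really costs, whether anything richer than a starting point can reduce that cost, and whether the optimum can be reached without tuning or foresight.

## 1.2 Related Work & Contributions

The method of [21] combines parameter-free multi-task learning [6] with conditioning functions [5]. This line of work, including recent extensions [12], treats tasks one at a time. Online multi-task algorithms [2, 8] allow interleaved tasks but share every datapoint.

The closest results concern delayed and distributed feedback. The optimal regret is known for a constant delay [20], and its order is known for synchronous communication rounds [15]. For irregular schedules, the bounds we know depend on one of three summaries:

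- the peak number of outstanding rounds [10];
- the total delay, or the number of mutually unseen pairs of rounds [16, 9], with comparator-adaptive versions in [19];
- the total delay after some rounds are discarded [22].

Section 3.2 gives a schedule on which all three yield $\Omega(T^{2/3})$, although the minimax regret is $O(\sqrt T)$.

Our contributions are as follows.

1. We find the exact minimax regret for every schedule and all side information, and attain it by fine tuning (Theorem 3.2). The price of laziness does not depend on $n$, and there is none for sequential tasks.
2. We find the exact minimax regret for any pattern of communication (Theorem 3.3). For cooperating agents on a graph it is given by the Lovász number.
3. We give parameter-free methods for known and unknown schedules (Theorems 4.2 and 4.4). Both are optimal on each individual schedule up to logarithmic factors.

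We borrow orthogonal adversaries from [1], interaction matrices from [2], orthonormal representations from [13] and a Gaussian rounding argument from [17]. Algorithm 1 is related to chordal matrix completion [7] and to the mass splitting of push-sum [11]. Chapter 4 uses exponential potentials [14], addition of iterates [4], reward doubling [18] and a dyadic argument of Rademacher–Menshov type.

## 1.3 Outline

Chapter 2 defines the problem. Chapter 3 computes the minimax regret, Chapter 4 gives the parameter-free methods, and Chapter 5 concludes. Full proofs are in the appendices.

# Part I. Background

# Chapter 2. Fine Tuning Framework

## 2.1 Preliminaries

Task $t\in\{1,\dots,T\}$ has side information encoded as a nonzero vector $\phi_t\in\mathbb R^k$. For $i=1,\dots,n$, its learner chooses $w_{t,i}\in\mathbb R^d$, receives $(x_{t,i},y_{t,i})$ and pays $\ell(\langle x_{t,i},w_{t,i}\rangle,y_{t,i})$.

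**Assumption 1.** *The loss is convex and 1-Lipschitz in its first argument, and $\|x_{t,i}\|\le1$.*

The across-tasks regret against target vectors $w_1,\dots,w_T$ is

$$\mathrm{Reg}=\sum_{t,i}\ell(\langle x_{t,i},w_{t,i}\rangle,y_{t,i})-\ell(\langle x_{t,i},w_t\rangle,y_{t,i}).$$

We write $w_t=M\phi_t+r_t$, where $M\in\mathbb R^{d\times k}$ is a conditioning function and $r_t$ is a residual. The affine conditioning functions of [21] correspond to $\phi_t=(\Phi(s_t),1)$.

Let $c_{t,i}$ be minus a subgradient of the loss at $w_{t,i}$. We call it a *coin*, and $\|c_{t,i}\|\le1$. Put

$$G_t=\sum_ic_{t,i},\qquad Z=\sum_tG_t\phi_t^\top,\qquad W=\sum_{t,i}\langle w_{t,i},c_{t,i}\rangle .$$

We call $W$ the *reward*. Convexity gives

$$\mathrm{Reg}\le\langle M,Z\rangle_F+\sum_t\langle r_t,G_t\rangle-W,\tag{2.1}$$

with equality for linear losses.

## 2.2 From Sequential Tasks to Concurrent Tasks

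A *schedule* gives each task an opening time and a later closing time, all distinct. Tasks are numbered in order of opening. A set of tasks is *concurrent* if all its members are open at some common instant.

An algorithm is *lazy* if the only data on which $w_{t,i}$ depends are the earlier datapoints of task $t$ and the datasets of tasks that closed before $t$ opened. This allows messages of any size. An *aggressive* algorithm may use all earlier datapoints.

**Definition 2.1.** *Numbers $p_1,\dots,p_T>0$ are* feasible shares *if*

$$\sum_{t\in Q}p_t\phi_t\phi_t^\top\preceq I\quad\text{for every concurrent set }Q.$$

*The* load *of the instance is $\Theta=\min\sum_t1/p_t$, taken over feasible shares.*

The minimum is attained. It is enough to impose one constraint per opening time, so this is a convex program of polynomial size.

For feasible shares, a concurrent set $Q$ and any vectors $u_t$,

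$$\Big\|\sum_{t\in Q}u_t\phi_t^\top\Big\|_F^2\le\sum_{t\in Q}\frac{\|u_t\|^2}{p_t}.\tag{2.2}$$

Indeed, $\|M\|_F=1$ implies $\sum_{t\in Q}p_t\|M\phi_t\|^2\le1$. Now apply Cauchy–Schwarz to $\sum_{t\in Q}\langle M\phi_t,u_t\rangle$.

# Part II. Our Methods

# Chapter 3. Minimax Fine Tuning for Concurrent Tasks

## 3.1 Estimating the conditioning function from data

The meta-learner keeps a conditioning function $\hat M$ and a matrix $F$ that records its remaining capacity. An opening task borrows its share of $F$. On closing, the task returns the share together with its last iterate, which is merged into $\hat M$ by least squares. Below, $F^+$ denotes the pseudo-inverse.

> **Algorithm 1. Fine Tuning with Shares**
>
> **Input** feasible shares $(p_t)$ and $\eta>0$. **Initialize** $\hat M=0$, $F=I$.
>
> **When task $t$ opens:** send $\theta_t=\hat M\phi_t$ and set $F\leftarrow F-p_t\phi_t\phi_t^\top$.
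>
> **Within task $t$:** set $w_{t,1}=\theta_t$ and $w_{t,i+1}=w_{t,i}+(\eta/p_t)c_{t,i}$.
>
> **When task $t$ closes:** set $F\leftarrow F+p_t\phi_t\phi_t^\top$, then $\hat M\leftarrow\hat M+p_t(w_{t,n+1}-\hat M\phi_t)\phi_t^\top F^+$.

**Proposition 3.1** (Across-Tasks Regret Bound for Algorithm 1). *For any targets $w_t=M\phi_t$,*

$$\mathrm{Reg}\le\frac{\|M\|_F^2}{2\eta}+\frac{\eta n}2\sum_t\frac1{p_t}.$$

*Proof Sketch.* The energy $\operatorname{tr}(\hat MF\hat M^\top)$ splits exactly at an opening, and merging creates no new energy. See Appendix A.1. □

## 3.2 The price of laziness

For $B>0$ and $\sigma\ge0$, let $\mathcal W(B,\sigma)$ consist of the targets $w_t=M\phi_t+r_t$ with

$$\frac{\|M\|_F^2}{B^2}+\frac1{\sigma^2T}\sum_t\|r_t\|^2\le1,$$

where $\sigma=0$ means that all $r_t=0$. Equivalently, $w_t=M'\phi'_t$ with $\|M'\|_F\le1$ and $\phi'_t=(B\phi_t,\sigma\sqrt T\,e_t)$.

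The minimax regret is the infimum, over possibly randomized algorithms, of the worst expected regret. The worst case is over these targets and over all losses and data satisfying Assumption 1.

**Theorem 3.2** (Minimax Regret of Lazy Algorithms). *Fix any schedule and features, both known to the algorithm, and let*

$$\mathcal V=\sqrt{n\,(B^2\Theta+\sigma^2T^2)}.$$

*The minimax regret of lazy algorithms against $\mathcal W(B,\sigma)$ equals $\mathcal V$ if $d\ge nT$, and lies in $[0.24\,\mathcal V,\mathcal V]$ for every $d\ge1$. Algorithm 1 guarantees $\mathcal V$ when run on the features $\phi'_t$ with their optimal shares and $\eta=1/\mathcal V$.*

*For aggressive algorithms the same minimax values hold with $\Theta$ replaced by $\sum_t\|\phi_t\|^2$.*

*Proof Sketch.* The Lagrange multipliers of the program defining $\Theta$ give coins that are orthogonal to everything a task can see, and maximally aligned otherwise. See Appendix A.3. □

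The price of laziness is therefore governed by the ratio $\Theta/\sum_t\|\phi_t\|^2$. If at most $P$ tasks are open at once, this ratio lies in $[1,P]$, as the shares $p_t=1/(P\|\phi_t\|^2)$ show. Three cases illustrate it.

**Sequential tasks.** The ratio is 1. The factor $\sqrt n$ between Theorems 4.3 and 4.4 of [21] is thus not a cost of laziness.

**Heterogeneous waves.** Suppose that tasks run in successive waves of $P$, each spread evenly over $m$ clusters, and that $\phi_t$ is the indicator vector of the cluster. Then $\Theta=TP/m$. Heterogeneity makes concurrency cheaper.

**Slow and fast tasks.** Take $n=1$, $\phi_t=1$, $B=1$ and $\sigma=0$, which is online learning with delayed feedback. Use $m$ periods. In each period, $m$ slow tasks stay open while $m^2$ fast tasks run one after another, so $T=m^3+m^2$. Giving share $1/2$ to fast tasks and $1/(2m)$ to slow ones shows that $\Theta\le4m^3$. The minimax regret is at most $2\sqrt T$.

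On this schedule $\sqrt{PT}\ge m^2$. There are $m^4$ overlapping slow–fast pairs, so the square root of the total delay is also at least $m^2$. Removing half of those pairs requires discarding at least $m^2/2$ tasks. All three bounds of Section 1.2 are therefore $\Omega(T^{2/3})$.

## 3.3 Other patterns of communication

The lower bound comes from a more general statement. Consider rounds $v=1,\dots,N$ with features $\phi_v$. The prediction in round $v$ may use only the coins of a given set $D(v)\subseteq\{1,\dots,v-1\}$. Define

$$\Theta_D=\max\Big\{\Big\|\sum_vu_v\phi_v^\top\Big\|_F^2:\ u_v\in\mathbb R^N,\ \|u_v\|=1,\ u_v\perp u_{v'}\text{ for }v'\in D(v)\Big\}.$$

**Theorem 3.3** (Minimax Regret for Any Pattern). *Against the targets $M\phi_v$ with $\|M\|_F\le1$, the minimax regret equals $\sqrt{\Theta_D}$ if $d\ge N$. It lies in $[0.24\sqrt{\Theta_D},\sqrt{\Theta_D}]$ for every $d\ge1$.*

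*Proof Sketch.* This is a semidefinite program. Its solution gives the adversary, and its dual solution gives a linear algorithm. See Appendix A.2. □

For example, place agents on a graph $H$. In each round an adversary activates one agent, which predicts and shows its subgradient to its neighbours. All agents compete with one vector in the unit ball.

**Corollary 3.4.** *For fixed $H$ and $d\ge N\to\infty$, the minimax regret is $(1+o(1))\sqrt{\vartheta(H)N}$, where $\vartheta$ is the Lovász number.*

The proof is in Appendix A.4. This model is a variant of that in [3], where neighbours see loss functions and predictions are constrained. For adversarial activations, the bounds of [3] leave a gap between the independence number and the clique-covering number. The Lovász number lies between the two.

# Chapter 4. Parameter-Free Fine Tuning for Concurrent Tasks

## 4.1 Within-Task Algorithm

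To remove the step size, we need a betting potential that can be divided among tasks and reassembled. We use

$$\Psi(E,v)=v\exp\Big(\frac E{4v}\Big),\qquad\Psi(0,0)=0.$$

This is the perspective of a convex function, so it is positively homogeneous and subadditive. It is also increasing in $E$.

> **Algorithm 2. Within-Task Betting**
>
> **Input** a share $p$, a scale $\gamma>0$, and a state $z_1\in\mathbb R^d$, $v_1\ge0$, with $z_1=0$ if $v_1=0$.
>
> **For** $i=1,\dots,n$: set $v_{i+1}=v_i+1/p$ and predict
> $$w_i=\gamma\,\Psi\big(p\|z_i\|^2+1/p,\ v_{i+1}\big)\,\sinh\Big(\frac{\|z_i\|}{2v_{i+1}}\Big)\frac{z_i}{\|z_i\|},$$
> with $w_i=0$ if $z_i=0$. Receive $c_i$ and set $z_{i+1}=z_i+c_i/p$.

**Proposition 4.1** (Reward of Algorithm 2). *For any coins of norm at most 1,*

$$\sum_i\langle w_i,c_i\rangle\ge\gamma\Big[\Psi(p\|z_{n+1}\|^2,v_{n+1})-\Psi(p\|z_1\|^2,v_1)-\frac{5n}p\Big].$$

*Proof Sketch.* The bet earns the part of the change in $\Psi$ that is linear in the coin. The remainder is at most $5/p$. See Appendix B.1. □

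The *plain bettor with wealth $\alpha$* is the case $z_1=0$, $v_1=0$, $p=1$, $\gamma=\alpha/n$. On task $t$ its reward is at least

$$\alpha\big(\exp(\|G_t\|^2/4n)-5\big).\tag{4.1}$$

## 4.2 Known schedule

Fix feasible shares and an initial wealth $\varepsilon>0$, and let $V=n\sum_t1/p_t$. Use the meta-learner of Algorithm 1 with one extra scalar $v$, initially zero.

- When task $t$ opens, let $E=\operatorname{tr}(\hat MF\hat M^\top)$, computed before $F$ is changed. Put $f=p_t\|\theta_t\|^2/E$, or $f=0$ if $E=0$. The task receives the state $(\theta_t,fv)$, and the meta-learner keeps $(1-f)v$.
- The task runs Algorithm 2 from this state, with share $p_t$ and scale $\varepsilon/V$. It adds the iterates of a plain bettor with wealth $\varepsilon/T$. Both are fed the same coins.
- When the task closes, $z_{n+1}$ is merged in place of $w_{t,n+1}$, and $v_{n+1}$ is added to $v$.

**Theorem 4.2** (Across-Tasks Regret Bound, Known Schedule). *For all targets $w_t=M\phi_t+r_t$,*

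$$\mathrm{Reg}\le10\varepsilon+2\|M\|_F\sqrt{V\log\Big(1+\frac{4V\|M\|_F^2}{\varepsilon^2}\Big)}+2\sum_t\|r_t\|\sqrt{n\log\Big(1+\frac{4nT^2\|r_t\|^2}{\varepsilon^2}\Big)}.$$

*Optimal shares give $V=n\Theta$.*

*Proof Sketch.* Homogeneity of $\Psi$ handles openings, and subadditivity handles closings. See Appendix B.2. □

## 4.3 Unknown schedule

Optimal shares depend on the future: in the last example of Section 3.2, slow and fast tasks need very different ones. We now construct starting points that work for all feasible shares at once, without computing any.

A *run* is a set of consecutively opened tasks, renumbered $0,1,2,\dots$. Its *blocks of level $l$* are its intersections with the intervals $[j2^l,(j+1)2^l)$. These blocks form a binary tree. A member of such a block $I$ is *late for $I$* if task $(j+1)2^l$ belongs to the run and opens before that member closes. Let $C_I$ be the sum of $G_t\phi_t^\top$ over the members of $I$ that are not late for $I$.

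When the level-$l$ block containing $t$ is a right child, let $I_l(t)$ be its left sibling. Summing over these levels, define

$$\theta_t=\sum_l\frac1{l+1}\,C_{I_l(t)}\,\phi_t.\tag{4.2}$$

This uses only tasks that closed before $t$ opened, and it is unchanged if the run is extended. Roughly, it is gradient descent with weights that decay as the inverse logarithm of age. Put $\Lambda=2\lceil\log_2T\rceil+1$.

**Proposition 4.3.** *For every run, all vectors $G_t$ and all feasible shares, with sums taken over the run,*

$$\sum_t\langle\theta_t,G_t\rangle\ \ge\ \frac1\Lambda\Big\|\sum_tG_t\phi_t^\top\Big\|_F^2-\Lambda\sum_t\frac{\|G_t\|^2}{p_t}.$$

*Proof Sketch.* The late members of a block are concurrent, so (2.2) controls them. The weights make the resulting errors telescope across levels. See Appendix B.3. □

It remains to learn the scale of $\theta_t$. Let $\alpha_t=1/(4t^2)$, with the original numbering of tasks, and define the *payoff*

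$$\pi_t(G)=\langle\theta_t,G\rangle+\alpha_t\big(\exp(\|G\|^2/4n)-5\big).$$

Its minimum over $G\in\mathbb R^d$ is attained and negative, and finding it is a one-dimensional convex problem. At any instant, the *guaranteed payoff* of a run is

$$\Gamma=\sum_{t\text{ closed}}\pi_t(G_t)+\sum_{t\text{ open}}\min\pi_t.$$

The meta-learner can compute $\Gamma$, and closings can only increase it. The algorithm divides the tasks into runs called *epochs*.

> **Algorithm 3. Parameter-Free Fine Tuning, Unknown Schedule**
>
> **Input** $\varepsilon>0$. **Initialize** $h=1$, $\eta=\varepsilon$ and an empty epoch.
>
> **When task $t$ opens:**
> 1. Let $\Gamma$ be the guaranteed payoff of the current epoch. Compute $\theta_t$ by (4.2), treating $t$ as its next member.
> 2. If $\Gamma\ge2h$ (*success*), double $\eta$. Otherwise, if $\Gamma+\min\pi_t<-h$ (*failure*), double $h$ and then set $\eta=\varepsilon/h^2$.
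> 3. After a success or a failure, begin a new epoch and reset $\theta_t=0$.
> 4. Add $t$ to the current epoch. Send the starting point $\eta\theta_t$ and the wealth $(\eta+\varepsilon)\alpha_t$.
>
> **Within task $t$:** predict the starting point plus the iterate of a plain bettor with that wealth.
>
> **When task $t$ closes:** upload $G_t$.

The sums in (4.2) require $O(\log T)$ stored matrices and $O(dk\log T)$ operations per task.

**Theorem 4.4** (Across-Tasks Regret Bound for Algorithm 3). *Assume $\|\phi_t\|\ge1$, as holds for $\phi_t=(\Phi(s_t),1)$. There is a universal constant $C$ such that, for every schedule, all data and all targets $w_t=M\phi_t+r_t$,*

$$\mathrm{Reg}\le7\varepsilon+C\mathcal L^{5/2}\|M\|_F\sqrt{n\Theta}+C\sqrt{n\mathcal L}\sum_t\|r_t\|,$$

*where $\mathcal L=\log\big(n\Theta\,(3+\max_t\|w_t\|/\varepsilon)\big)$.*

*Proof Sketch.* Proposition 4.3 bounds both the number of failures and the contribution of each epoch to $Z$. Many successes would make the reward exceed that of the targets. See Appendix B.4. □

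Targets in $\mathcal W(B,\sigma)$ have $\|M\|_F\le B$ and $\sum_t\|r_t\|\le\sigma T$. Up to logarithmic factors and the additive $7\varepsilon$, Algorithm 3 therefore matches Theorem 3.2 on every instance. It does not know $T$, $B$, $\sigma$, the future features or any closing time in advance. The bound is deterministic, so it also holds for adaptively chosen schedules.

# Part III. Conclusions

# Chapter 5. Conclusions

The load $\Theta$ determines the cost of lazy communication among heterogeneous tasks. Fine tuning attains the minimax regret, and a parameter-free version without foresight comes within logarithmic factors on every schedule.

Two questions remain. Some logarithmic factor is necessary for parameter-free learning [18], but we do not know the best exponent in Theorem 4.4. Also, our lower bounds correlate the data of overlapping tasks, so concurrency may cost less when the datasets are independent.

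# Appendix A. Proofs of the statements in Chapter 3

## A.1 Proof of Proposition 3.1

Feasibility keeps $F\succeq0$. Write $E=\operatorname{tr}(\hat MF\hat M^\top)$. When task $t$ opens, $\hat MF$ decreases by $p_t\theta_t\phi_t^\top$ and $E$ decreases by $p_t\|\theta_t\|^2$.

Suppose task $t$ closes with upload $w$, and mark the updated quantities with primes. Since $F'\succeq p_t\phi_t\phi_t^\top$, the vector $\phi_t$ lies in the range of $F'$. Hence

$$\hat M'F'=\hat MF+p_tw\phi_t^\top.$$

Expanding the squares and using this identity gives

$$0\le\operatorname{tr}\big((\hat M-\hat M')F(\hat M-\hat M')^\top\big)+p_t\|w-\hat M'\phi_t\|^2=E+p_t\|w\|^2-E'.\tag{A.1}$$

At the end $F=I$. Summing the changes of $\hat MF$ gives

$$\hat M=\sum_tp_t(w_{t,n+1}-\theta_t)\phi_t^\top=\eta Z.$$

Summing the changes of $E$ gives

$$\eta^2\|Z\|_F^2\le\sum_tp_t\big(\|w_{t,n+1}\|^2-\|\theta_t\|^2\big)\le2\eta W+\eta^2n\sum_t\frac1{p_t}.$$

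Insert the resulting lower bound on $W$ into (2.1), and use $\langle M,Z\rangle_F-\frac\eta2\|Z\|_F^2\le\|M\|_F^2/(2\eta)$. □

## A.2 Proof of Theorem 3.3

Call distinct rounds $v,v'$ *linked* if $v'\in D(v)$ or $v\in D(v')$. Let $K_{vv'}=\langle\phi_v,\phi_{v'}\rangle$. Then $\Theta_D$ is the maximum of $\langle K,X\rangle_F$ over matrices $X\succeq0$ that have unit diagonal and vanish on linked pairs.

**Upper bound.** The matrix $X=I$ is strictly feasible. By semidefinite duality there is a symmetric $A\succeq K$ with $\operatorname{tr}A=\Theta_D$ that vanishes on distinct unlinked pairs. Predict $w_v=\eta\sum_{v'\in D(v)}A_{vv'}c_{v'}$. Then

$$W=\frac\eta2\Big(\sum_{v,v'}A_{vv'}\langle c_v,c_{v'}\rangle-\sum_vA_{vv}\|c_v\|^2\Big)\ge\frac\eta2\big(\|Z\|_F^2-\Theta_D\big).$$

The regret is at most $1/(2\eta)+\eta\Theta_D/2$, which equals $\sqrt{\Theta_D}$ for $\eta=\Theta_D^{-1/2}$.

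**Lower bound for $d\ge N$.** Use the loss $\ell(\hat y,y)=-y\hat y$ and the data $(x_v,y_v)=(c_v,1)$. The data then reveal nothing beyond the coins, and the regret against the best $M$ is exactly $\|Z\|_F-W$.

Embed maximizers $u_v$ in $\mathbb R^d$ and set $c_v=Ou_v$, where $O$ is a uniformly random orthogonal matrix. Replacing $O$ by $O(I-2u_vu_v^\top)$ preserves its law, fixes the coins of $D(v)$ and negates $c_v$. Thus $\mathbb E\langle w_v,c_v\rangle=0$. Since $\|Z\|_F=\sqrt{\Theta_D}$ always, the expected regret is $\sqrt{\Theta_D}$.

**Lower bound for every $d$.** Use the same loss on one coordinate. Let $\xi_v=\langle\xi,u_v\rangle$ for a standard Gaussian vector $\xi$, and set $c_v=\operatorname{sign}\xi_v$. Each $\xi_v$ is independent of the family $(\xi_{v'})_{v'\in D(v)}$, so again $\mathbb EW=0$.

Put $a=\sqrt{2/\pi}$ and $\zeta_v=\xi_v-ac_v$. The variables $\zeta_v$ are centred, have variance $1-a^2$ and are uncorrelated on linked pairs. Their correlation matrix is a feasible $X$, so

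$$\mathbb E\Big\|\sum_v\zeta_v\phi_v\Big\|\le\sqrt{(1-a^2)\Theta_D}.$$

The Gaussian vector $\sum_v\xi_v\phi_v$ has mean square norm $\Theta_D$. Jensen's inequality, applied to the absolute values of its coordinates, shows that its mean norm is at least $a\sqrt{\Theta_D}$. The triangle inequality now gives

$$\mathbb E\|Z\|_F\ge\frac{a-\sqrt{1-a^2}}a\sqrt{\Theta_D}=\big(1-\sqrt{\pi/2-1}\big)\sqrt{\Theta_D}\ge0.24\sqrt{\Theta_D}.\qquad\square$$

## A.3 Proof of Theorem 3.2

Let $D$ be the lazy pattern on the $nT$ rounds $(t,i)$. We first prove that, for any features,

$$\Theta_D=n\Theta.\tag{A.2}$$

By Proposition 3.1, a lazy algorithm has regret at most $\sqrt{n\Theta}$ against $\|M\|_F\le1$, in every dimension. The lower bound of Appendix A.2 applies to lazy algorithms, because its data reveal only the coins. Hence $\Theta_D\le n\Theta$.

For the converse, let $p$ be optimal shares. Small positive shares are strictly feasible, so the Karush–Kuhn–Tucker conditions hold. They give matrices $Y_Q\succeq0$, indexed by the concurrent sets, with

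$$\frac1{p_t^2}=\sum_{Q\ni t}\phi_t^\top Y_Q\phi_t,\qquad\operatorname{tr}Y_Q=\sum_{t\in Q}p_t\,\phi_t^\top Y_Q\phi_t.$$

In particular, $\sum_Q\operatorname{tr}Y_Q=\Theta$. In the space $\bigoplus_Q\mathbb R^k$, define

$$u_t=\big(\mathbf 1\{t\in Q\}\,p_tY_Q^{1/2}\phi_t\big)_Q.$$

These are unit vectors, and two of them are orthogonal whenever their tasks do not overlap. Stack the matrices $Y_Q^{1/2}$ into one matrix $Y$. Then $\|Y\|_F^2=\Theta$ and

$$\Big\langle Y,\sum_tu_t\phi_t^\top\Big\rangle_F=\sum_tp_t\sum_{Q\ni t}\phi_t^\top Y_Q\phi_t=\Theta.$$

So $\|\sum_tu_t\phi_t^\top\|_F^2\ge\Theta$. The vectors $u_{t,i}=u_t\otimes e_i$ span at most $nT$ dimensions, satisfy the constraints of $\Theta_D$, and have value at least $n\Theta$. This proves (A.2).

Now pass to the features $\phi'_t$. In any admissible family, the $n$ vectors belonging to one task are orthonormal. Therefore

$$\Big\|\sum_{t,i}u_{t,i}\phi_t'^\top\Big\|_F^2=B^2\Big\|\sum_{t,i}u_{t,i}\phi_t^\top\Big\|_F^2+\sigma^2nT^2.$$

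By (A.2), the maximum of this expression is $\mathcal V^2$. Appendix A.2 gives the lower bounds. Applying (A.2) to $\phi'$ shows that its load is $\mathcal V^2/n$, and Proposition 3.1 gives the upper bound.

For aggressive algorithms all pairs of rounds are linked. Every admissible family is then orthonormal and has value $n\sum_t\|\phi'_t\|^2$, so Theorem 3.3 gives the last claim. □

## A.4 Proof of Corollary 3.4

We use two characterizations of $\vartheta=\vartheta(H)$ from [13, Theorems 3 and 5].

First, $\vartheta$ is the least possible largest eigenvalue of a symmetric matrix $R$ that equals 1 on the diagonal and on non-adjacent pairs. Take an optimal $R$ and let $A=\vartheta I-R+\mathbf 1\mathbf 1^\top$. Then $A\succeq\mathbf 1\mathbf 1^\top$, its diagonal entries are $\vartheta$, and it vanishes on distinct non-adjacent pairs. In the algorithm of Appendix A.2, weight each pair of rounds by the entry of $A$ for their two agents. The resulting matrix dominates the all-ones matrix and has trace $\vartheta N$. The regret is thus at most $\sqrt{\vartheta N}$ for every activation sequence, which need not be known in advance.

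Second, there are unit vectors $q$ and $(u_a)_{a\in H}$, with $u_a\perp u_{a'}$ for adjacent agents, such that $\sum_a\langle q,u_a\rangle^2=\vartheta$. Choose signs so that $\langle q,u_a\rangle\ge0$. Activate agent $a$ exactly $N_a$ times, where $N_a/N\to\langle q,u_a\rangle^2/\vartheta$. Take orthonormal $f_{a,1},\dots,f_{a,N_a}\in\mathbb R^N$ with sum $\sqrt{N_a}\,e_1$. The vectors $u_a\otimes f_{a,i}$ are admissible. The inner product of their sum with $q\otimes e_1$ is

$$\sum_a\sqrt{N_a}\,\langle q,u_a\rangle=(1-o(1))\sqrt{\vartheta N}.$$

Theorem 3.3 completes the proof. □

# Appendix B. Proofs of the statements in Chapter 4

## B.1 Proof of Proposition 4.1

Consider one step from $(z,v)$, with prediction $w$, coin $c$ and $v'=v+1/p$. Put $E=p\|z\|^2$. The new energy is

$$E'=p\|z+c/p\|^2\le E+1/p+2\langle z,c\rangle.$$

For $|s|\le1$, convexity gives $\exp(bs)\le\cosh b+s\sinh b$. Use this with $b=\|z\|/(2v')$, together with $\cosh b\le\exp(b^2/2)$, to get

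$$\Psi(E',v')\le\frac{\langle w,c\rangle}\gamma+v'\exp\Big(\frac{E+1/p}{4v'}+\frac E{8pv'^2}\Big).$$

It suffices to bound the last term by $\Psi(E,v)+5/p$. If $v=0$, then $E=0$ and the term is $\exp(1/4)/p$.

Otherwise, put $a=E/(4v)$, $\delta=1/(pv')\in(0,1)$ and $\kappa=\delta(1+\delta)/2$. Then $\delta/2\le\kappa\le\delta$ and $1-\kappa=(1-\delta)(1+\delta/2)$. The term equals $v'\exp((1-\kappa)a+\delta/4)$. By $1+\delta/2\le\exp(\delta/2)$ and the weighted AM–GM inequality,

$$\exp\big((1-\kappa)a+\delta/4\big)\le\Big(\frac{\exp a}{1+\delta/2}\Big)^{1-\kappa}\big(\exp\tfrac32\big)^\kappa\le(1-\delta)\exp a+5\delta.$$

Multiply by $v'$, using $v'(1-\delta)=v$ and $v'\delta=1/p$. Summing over the steps proves the claim. □

## B.2 Proof of Theorem 4.2

The vectors $z_i$ and the matrix $\hat M$ evolve as in Algorithm 1 with $\eta=1$. By Appendix A.1, an opening removes the energy $p_t\|\theta_t\|^2$ and leaves a nonnegative amount. Thus $f\in[0,1]$, and the pair $(E,v)$ splits into $f\cdot(E,v)$ and $(1-f)\cdot(E,v)$. The property that $v=0$ implies $E=0$ is preserved.

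By homogeneity, an opening preserves the total of $\Psi$ over the meta-learner and the open tasks. By (A.1), monotonicity and subadditivity, a closing cannot increase this total. The total starts at zero and ends at $\Psi(\|Z\|_F^2,V)$. Proposition 4.1 and (4.1) therefore give

$$W\ge\varepsilon\exp\Big(\frac{\|Z\|_F^2}{4V}\Big)+\frac\varepsilon T\sum_t\exp\Big(\frac{\|G_t\|^2}{4n}\Big)-10\varepsilon.$$

Insert this into (2.1), and apply to each term the inequality

$$\sup_{z\ge0}\big[az-\alpha\exp(z^2/4V)\big]\le2a\sqrt{V\log(1+4a^2V/\alpha^2)},$$

valid for $a\ge0$ and $\alpha,V>0$. To check it, put $z=2y\sqrt V$ and $A=2a\sqrt V/\alpha$. The bracket becomes $\alpha(Ay-\exp(y^2))$. If $y^2\ge\log(1+A^2)$, this is nonpositive, because $\exp(y^2/2)$ is then at least both $A$ and $y$. For smaller $y$, drop the exponential. □

## B.3 Proof of Proposition 4.3

Let $U=\sum_t\|G_t\|^2/p_t$ and $S_I=\sum_{t\in I}G_t\phi_t^\top$. The late members of a block are all open when the next block begins, so they form a concurrent set. Blocks of one level are disjoint. Hence (2.2) gives, at each level,

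$$\sum_I\|S_I-C_I\|_F^2\le U.$$

With sums over the sibling pairs $(I,J)$ of level $l$, where $I$ is the left one, put

$$s_l^2=\sum\big(\|S_I\|_F^2+\|S_J\|_F^2\big),\qquad y_l^2=\sum\|C_I+S_J\|_F^2,\qquad b_l=\sum\langle C_I,S_J\rangle_F.$$

Two applications of Minkowski's inequality give

$$s_{l+1}\le y_l+\sqrt U,\qquad y_l^2\le(s_l+\sqrt U)^2+2b_l.$$

Now use $(a+\sqrt U)^2/(j+1)\le a^2/j+U$, first with $j=2l+2$ and then with $j=2l+1$:

$$\frac{s_{l+1}^2}{2l+3}\le\frac{y_l^2}{2l+2}+U\le\frac{s_l^2}{2l+1}+2U+\frac{b_l}{l+1}.$$

Let $L=\lceil\log_2T\rceil$ and sum over $0\le l<L$. By (2.2), $s_0^2\le U$. The whole run is one block of level $L$, so $s_L=\|\sum_tG_t\phi_t^\top\|_F$. Finally, (4.2) gives $\sum_lb_l/(l+1)=\sum_t\langle\theta_t,G_t\rangle$. Since $\Lambda=2L+1$, the claim follows. □

## B.4 Proof of Theorem 4.4

Fix optimal shares for the realized instance. Since $\|\phi_t\|\ge1$, we have $1\le1/p_t\le\Theta$ and $T\le\Theta$. Thus $\mathcal L\ge1$ and $\Lambda=O(\mathcal L)$. Define

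$$\delta_t=\sup_{q\ge0}\Big[\frac{(\Lambda+1)q}{p_t}-\alpha_t\big(\exp(q/4n)-5\big)\Big].$$

Maximizing over $q$ gives

$$0<\delta_t\le\frac{4n(\Lambda+1)}{p_t}\log\frac{16n(\Lambda+1)t^2}{p_t}.$$

Taking $q=0$ shows $\delta_1\ge1$. Hence $\Delta=\sum_t\delta_t$ satisfies $1\le\Delta=O(\mathcal L^2n\Theta)$. For a run $\mathcal E$, let $\Delta_{\mathcal E}$, $Z_{\mathcal E}$ and $U_{\mathcal E}$ be the sums over $\mathcal E$ of $\delta_t$, $G_t\phi_t^\top$ and $\|G_t\|^2/p_t$.

**Step 1: the guaranteed payoff.** Consider a run $\mathcal E$ at an instant when all its tasks have opened. Let $Z^{\rm cl}$ be the part of $Z_{\mathcal E}$ due to closed tasks. For each open task, replace $G_t$ by a minimizer of $\pi_t$. This changes no $\theta_t$ of the run, since these depend only on closed tasks. Write $Z'$ and $U'$ for the sums after replacement.

The open tasks are concurrent, so $\|Z^{\rm cl}\|_F\le\|Z'\|_F+\sqrt{U'}$ by (2.2). Proposition 4.3 and the definition of $\delta_t$ yield

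$$\Gamma\ge\frac{\|Z'\|_F^2}\Lambda+U'-\Delta_{\mathcal E}\ge\frac{\|Z^{\rm cl}\|_F^2}{\Lambda+1}-\Delta_{\mathcal E}.\tag{B.1}$$

Apply (B.1) to the current epoch with the arriving task appended. It shows that a failure requires $h<\Delta$. Therefore $h\le2\Delta$ throughout.

Just after the last task of an epoch is admitted, $\Gamma<2h$. Indeed, either that task is the first of the epoch or the success test was not met, and admission lowers $\Gamma$. Using (B.1) at this instant, and (2.2) for the tasks then open, we obtain

$$\|Z_{\mathcal E}\|_F\le\sqrt{(\Lambda+1)(2h+\Delta_{\mathcal E})}+\sqrt{U_{\mathcal E}}.\tag{B.2}$$

**Step 2: the reward.** By (4.1), task $t$ earns at least

$$\eta\,\pi_t(G_t)+\varepsilon\alpha_t\big(\exp(\|G_t\|^2/4n)-5\big),$$

where $\eta$ is the value used in its epoch.

The first task of an epoch has $\min\pi_t=-4\alpha_t\ge-1\ge-h$. Later admissions pass the failure test, and closings cannot lower $\Gamma$. So every epoch has final payoff $\sum_t\pi_t(G_t)\ge-h$. An epoch ended by a success has final payoff at least $2h$.

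Suppose that $J_h$ successes occur at a given value of $h$. The epochs with this value use $\eta=2^j\varepsilon/h^2$ for $j=0,\dots,J_h$, and all but the last are successful. Together their terms $\eta\pi_t(G_t)$ sum to at least

$$\frac\varepsilon{h^2}\big[2h(2^{J_h}-1)-h2^{J_h}\big]=\frac\varepsilon h\,(2^{J_h}-2).$$

Since $\sum_h2/h\le4$ and $5\sum_t\alpha_t\le3$,

$$\frac W\varepsilon+7\ \ge\ \sum_h\frac{2^{J_h}}h+\sum_t\alpha_t\exp\Big(\frac{\|G_t\|^2}{4n}\Big).\tag{B.3}$$

In particular, $W\ge-7\varepsilon$.

**Step 3: counting the epochs.** If $W>nT\max_t\|w_t\|$, then (2.1) makes the regret negative. Assume otherwise. Then (B.3) and $h\le2\Delta$ imply

$$J_h=O(\mathcal L),\qquad\|G_t\|^2=O(n\mathcal L).$$

The values of $h$ are powers of two up to $2\Delta$. There are therefore $O(\mathcal L^2)$ epochs, and the sum of $\sqrt h$ over all epochs is $O(\mathcal L\sqrt\Delta)$. Also $\sum_{\mathcal E}\Delta_{\mathcal E}=\Delta$ and $\sum_{\mathcal E}U_{\mathcal E}=O(\mathcal Ln\Theta)$. Summing (B.2) with Cauchy–Schwarz gives

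$$\|Z\|_F=O\big(\mathcal L^{3/2}\sqrt\Delta+\mathcal L^{3/2}\sqrt{n\Theta}\big)=O\big(\mathcal L^{5/2}\sqrt{n\Theta}\big).$$

Substituting the bounds on $\|Z\|_F$, $\|G_t\|$ and $W$ into (2.1) proves the theorem. □
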